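# A short proof for the Kirlik–Sayın nadir point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Kirlik and Sayın compute the nadir point of a multiobjective discrete optimization problem with $p$ objectives by searching $(p-2)$-dimensional rectangles. We give a short, self-contained proof that their algorithm, with its $\varepsilon$-constraints read as strict inequalities, stops and returns the nadir point. The proof covers every $p\ge 2$ and every order of processing the rectangles. It assumes that the nondominated set is finite and nonempty, the objectives are bounded above, and the subproblems attain their optima; any finite nonempty feasible set qualifies. With the weak inequalities originally printed, the same argument shows that any output is correct, but a four-point instance shows that the algorithm can cycle.

**Keywords** Nadir point · Multiobjective discrete optimization · $\varepsilon$-constraint method

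## 1 Introduction

When several objectives are minimized together, a decision maker needs to know how far each of them varies over the efficient solutions. The best values form the ideal point and come from single-objective problems. The worst values form the nadir point. They are harder to find, because the efficient set is given only implicitly.

Ehrgott and Tenfelde-Podehl [3] showed that the nadir point of a problem with $p$ objectives can be recovered from the efficient sets of its subproblems with $p-1$ objectives. For multiobjective discrete optimization (MODO), Kirlik and Sayın [5] proposed the Nadir Point Determination Algorithm (NPDA), which finds each component by a search in dimension $p-2$. It builds on the enumeration methods in [4,8]. Their main result [5, Theorems 4 and 5] states that NPDA reaches the nadir point in finitely many iterations.

Other exact methods are due to Köksalan and Lokman [7], Özpeynirci [9], and Zheng and Wang [11]. The nadir point can also be obtained by optimizing over the efficient set, as in Boland et al. [1] and Tamby and Vanderpooten [10]. These studies develop different algorithms, and we know of no proof for NPDA other than the original one.

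In this study, we derive the main result of [5] from one three-line lemma. We fix a nondominated point that is worst in objective $k$ and examine the step at which its projection leaves the search space. That step must return the point itself. No other point has to be tracked, and the initialization needs no separate analysis.

One correction is unavoidable. As printed, NPDA uses weak inequalities in its $\varepsilon$-constraints and may repeat one iteration forever, so the printed finiteness theorem is false. We prove finiteness with strict inequalities, which may well be what was intended. This is our only change to the algorithm. Correctness at termination is proved for both readings.

The ingredients of our proof have earlier sources. The dominance comparison in our lemma is the one used in [5, Theorems 2 and 3], and its idea goes back to [3]. Half-open boxes and strict bounds appear in Dächert and Klamroth [2] and Klamroth et al. [6]. Both papers also separate iterations that find a new point from those that discard a box. Our contribution is to apply the comparison at the moment of deletion, where it replaces the intermediate results of [5].

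Section 2 fixes the notation and Sect. 3 proves the lemma. Section 4 states the algorithm and proves the main result. Section 5 compares the two proofs, and Sect. 6 concludes.

## 2 Notation and definitions

Let $p\ge2$, $\mathcal X\subseteq\mathbb Z^n$ and $f:\mathcal X\to\mathbb R^p$. All components of $f$ are to be minimized. We work with the outcome set $\mathcal Y=f(\mathcal X)$. Between vectors, both $\le$ and $<$ are required to hold in every component.

**Definition 1** An outcome $y'$ *dominates* $y$ if $y'\le y$ and $y'\ne y$. The outcomes dominated by no outcome form the *nondominated set* $\mathcal Y_{ND}$. The *ideal point* $y^I$ and the *nadir point* $y^N$ have components
$$
y^I_j=\min_{y\in\mathcal Y_{ND}}y_j,\qquad y^N_j=\max_{y\in\mathcal Y_{ND}}y_j .
$$

The following assumptions are in force throughout.

- **(A1)** $\mathcal Y_{ND}$ is finite and nonempty.
- **(A2)** There is a vector $y^U$ with $y<y^U$ for all $y\in\mathcal Y$, and the lexicographic problems below attain their optima whenever they are feasible.

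Both hold if $\mathcal X$ is finite and nonempty. In [5], (A1) follows from the hypothesis that the efficient set is nonempty and bounded, and (A2) is implicit in the statement of the algorithm (see also Remark 2).

Row $i$ of the *payoff table* is a lexicographic minimum $t^i$ of $\mathcal Y$ with objective $i$ ranked first. It is nondominated, since a dominating outcome would be lexicographically smaller. In particular, $t^i_i=y^I_i$.

## 3 Theoretical background

Fix distinct indices $k$ and $m$, and let $C=\{1,\dots,p\}\setminus\{k,m\}$. Write $\bar y=(y_j)_{j\in C}$ for the projection of $y$. A *rectangle* is a set
$$
R(l,u)=\{v\in\mathbb R^C: l\le v<u\}.
$$
For $p=2$, the space $\mathbb R^C$ is a single point and these inequalities are vacuous.

The two-stage $\varepsilon$-constraint problem with bound $u\in\mathbb R^C$ is
$$
P(u):\qquad \operatorname{lexmin}\ \Big(y_m,\ \sum_{j=1}^p y_j\Big)\quad\text{s.t.}\quad y\in\mathcal Y,\ \ \bar y<u .
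$$
It combines the two stages of [5], with $\bar y<u$ in place of $\bar y\le u$. We omit their constraint $y_k\le y^U_k$, which always holds.

**Definition 2** An *answer at $u$* is a nondominated point that minimizes $y_m$ over $\{y\in\mathcal Y:\bar y<u\}$.

An optimal solution of $P(u)$ is an answer at $u$, since an outcome dominating it would be feasible and lexicographically better. The payoff row $t^m$ is an answer at $\bar y^U$.

**Lemma 1** *Let $z\in\mathcal Y_{ND}$ satisfy $z_k=y^N_k$, and let $y$ be an answer at $u$. If $\bar z\in R(\bar y,u)$, then $y=z$.*

*Proof* We have $\bar y\le\bar z$ by hypothesis. Since $\bar z<u$, minimality gives $y_m\le z_m$. Since $y$ is nondominated, $y_k\le y^N_k=z_k$. Thus $y\le z$, and $y=z$ because $z$ is nondominated. □

## 4 Finding the nadir point

For each $k$, NPDA keeps a set $S$ of points found and a list $L$ of rectangles. An answer $y$ at $u$ is processed as follows.

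**Update$(y,u)$**

1. If $y\notin S$, add $y$ to $S$. In that case, for each $j\in C$ in turn, cut every $R(a,b)\in L$ with $a_j<y_j<b_j$ into its parts with $v_j<y_j$ and $v_j\ge y_j$.
2. Delete from $L$ every rectangle contained in $R(\bar y,u)$.

**Algorithm NPDA**

**Step 0** Compute the payoff table and set $k=1$.

**Step 1** Choose $m\neq k$ with $t^m_k=\max_i t^i_k$. Set $S=\emptyset$ and $L=\{R(\bar y^I,\bar y^U)\}$. Call Update$(t^m,\bar y^U)$.

**Step 2** If $L$ is empty, go to Step 4. Otherwise select any $R(l,u)\in L$ and solve $P(u)$.

**Step 3** If $P(u)$ is infeasible, delete from $L$ every rectangle contained in $R(\bar y^I,u)$. Otherwise call Update$(y,u)$ with an optimal solution $y$. Go to Step 2.

**Step 4** Output $\max_{y\in S}y_k$ as component $k$. If $k<p$, increase $k$ by one and go to Step 1. Otherwise stop.

An *iteration* is one pass through Steps 2 and 3. The choice $m\ne k$ is possible because $t^k_k$ is a smallest entry of column $k$. Only answers enter $S$, so $S\subseteq\mathcal Y_{ND}$ at all times.

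Apart from the strict bound in $P(u)$, this is the algorithm of [5]. Step 1 cuts the starting rectangle at $\bar t^m$ and deletes the upper piece, which gives the initial list [5, Eqs. (3) and (4)]. Our $S$ is the solution list of [5] with $t^m$ added. This addition is harmless, since cutting at $t^m$ a second time would do nothing. The rectangles in [5] are closed, but cutting and testing containment act on their vertices in the same way. The volume rule of [5] is one possible selection rule in Step 2.

*Example* Let $p=3$ and let $\mathcal Y$ consist of the four nondominated points
$$
t^1=(0,3,2),\quad t^2=(2,0,3),\quad t^3=(1,2,0),\quad z=(3,1,1).
$$
The first three are the payoff rows. For $k=1$ we get $m=2$ and $C=\{3\}$, and Step 1 leaves the single interval $[0,3)$. Problem $P(3)$ returns $z$, so this interval is cut at $1$ and $[1,3)$ is deleted. Then $P(1)$ returns $t^3$ and $[0,1)$ is deleted. The output is $3=y^N_1$.

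The next two theorems hold for every selection rule and every choice among optimal solutions.

**Theorem 1** *Assume (A1) and (A2). When NPDA reaches Step 4 for an index $k$, the set $S$ contains every nondominated $z$ with $z_k=y^N_k$. Hence the output is $y^N_k$.*

*Proof* Fix such a $z$. Its projection $\bar z$ lies in the starting rectangle $R(\bar y^I,\bar y^U)$. Cuts preserve the union of the list, and the list ends empty. So some step deletes a rectangle containing $\bar z$.

Let $u$ be the bound used in that step. Under either deletion rule $\bar z<u$, so $P(u)$ is feasible. The deletion therefore occurs in a call Update$(y,u)$, and $\bar z\in R(\bar y,u)$. Lemma 1 gives $z=y\in S$. Since $S\subseteq\mathcal Y_{ND}$, the output is $z_k=y^N_k$. □

**Theorem 2** *Assume (A1) and (A2). Then NPDA, with the strict bounds of Sect. 3, stops after finitely many iterations.*

*Proof* Fix $k$. Since $S\subseteq\mathcal Y_{ND}$, only finitely many iterations enlarge $S$. Any other iteration makes no cut, so it suffices to show that it deletes the selected rectangle $R(l,u)$.

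If $P(u)$ is infeasible, this holds because $\bar y^I\le l$. Otherwise $P(u)$ returns some $y\in S$. The cuts made when $y$ entered $S$ left no rectangle with $y_j$ strictly between its $j$th bounds, for any $j\in C$, and later cuts cannot create one. As $y_j<u_j$, we get $y_j\le l_j$ for all $j\in C$. Thus $R(l,u)\subseteq R(\bar y,u)$, and $R(l,u)$ is deleted. □

Together, Theorems 1 and 2 show that NPDA computes $y^N$ in finitely many iterations. The following remarks are not needed for this conclusion.

*Remark 1* (Weak bounds) Suppose that $\bar y\le u$ is used in $P(u)$ and Definition 2, and that rectangles are closed, as printed in [5]. The proofs of Lemma 1 and Theorem 1 remain valid with $\bar z\le u$ in place of $\bar z<u$. So the printed algorithm is correct whenever it stops.

It need not stop. In the example, its list starts as $\{[0,3]\}$ and the subproblem returns $t^2$, whose projection is $3$. Nothing is cut, and the region to be deleted is $[3,3]$, which contains no rectangle of the list. The same subproblem is then solved forever.

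*Remark 2* (Strict bounds) For integer-valued objectives, the constraint $y_j<u_j$ is simply $y_j\le\lceil u_j\rceil-1$. For real-valued objectives, strictness requires no additional existence assumption. Suppose that the problems with weak bounds attain their optima, and let $y$ be feasible for $P(u)$. An optimum for the weak bound $\bar y$ is nondominated, is feasible for $P(u)$, and is lexicographically no worse than $y$. Hence $P(u)$ attains its optimum in the finite set $\mathcal Y_{ND}$.

*Remark 3* (Counting iterations) With strict bounds, a count of the kind given in [5,8] also follows. Every iteration deletes a rectangle: if it enlarges $S$, the argument of Theorem 2 applies to the piece of the selected rectangle with upper vertex $u$. The deleted rectangles are nonempty and pairwise disjoint, so their lower vertices are distinct. Coordinate $j$ of such a vertex is $y^I_j$ or $y_j$ for some $y\in S$. Component $k$ therefore takes at most $(|S|+1)^{p-2}$ iterations, where $S$ is the final set.

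## 5 Comparison with the original proof

The proof in [5] combines five auxiliary results with a bound on the length of the list. Table 1 shows what becomes of each.

**Table 1** Ingredients of the two proofs

| In [5] | Here |
|---|---|
| Theorem 1: two-stage optima are efficient | One sentence after Definition 2 |
| Theorem 2: some $\varepsilon$ produces each nadir value | Not needed |
| Theorem 3: the initial list covers a maximizer | Not needed, as Step 1 is an ordinary update |
| Lemma 1: deletion after a feasible subproblem | Replaced by our Lemma 1 |
| Lemma 2: deletion after an infeasible subproblem | The inequality $\bar z<u$ in Theorem 1 |
| Grid bound on the length of the list | Not needed |

Restricting attention to one maximizer is also necessary for a valid deletion lemma. Lemma 1 of [5], on which the proof of its Theorem 4 relies, asserts that the returned point is the only nondominated point projected into $R(\bar y,u)$. This fails under either reading of the bounds. In our example, the interval $[1,3)$ deleted after finding $z$ contains the projection $2$ of the nondominated point $t^1$. With weak bounds, $u=2$ returns $z$, and $[1,2]$ again contains that projection. NPDA does discard nondominated points, but by Theorem 1 it never misses one that attains $y^N_k$.

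## 6 Conclusion

Under (A1) and (A2), NPDA with strict $\varepsilon$-constraints finds the nadir point in finitely many iterations, for any number of objectives and any selection rule. It is correct because the projection of a point that is worst in objective $k$ can be deleted only by a step that returns that point. It is finite because each iteration either finds a new nondominated point or shortens the list. Only the second argument needs the strict inequalities, and finiteness can fail without them.
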